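# Notes on the size of balanced comparison designs that guarantee a solution in the Heuristic Rating Estimation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arithmetic Heuristic Rating Estimation (HRE) approach derives a ranking of $n$ concepts from pairwise comparisons and known reference values. For complete comparisons, a small Koczkodaj inconsistency is known to guarantee a positive solution. This article determines how many comparisons such a guarantee needs.

We consider balanced designs, in which every concept is compared at least three times and at most twice as often as any other. The guarantee must hold for every reference set containing at least a share $\beta$ of the concepts, and for all positive reciprocal judgments, on an unbounded scale, whose observed triads have inconsistency at most $\kappa$. Fix $\beta,\kappa\in(0,1)$, put $t=-\ln(1-\kappa)$, and let $n$ be large. If $\beta<1-t/\sinh t$, no balanced design gives the guarantee, not even the complete one. If $\beta>1-t/\sinh t$, the least number of comparisons in a balanced design that gives it is $n\exp(\Theta(\sqrt{\ln n}))$.

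## 1 Introduction

Pairwise comparisons have been a standard way of turning expert opinion into a ranking since the work of Saaty [17]. The HRE approach [10] adds a set of reference concepts whose values are known. Every other value is estimated as an average over the comparisons in which its concept takes part. The resulting linear system need not have a positive solution. Kułakowski [12] proved that it does when the comparisons are complete and every triad is nearly consistent in the sense of Koczkodaj [9]. Such a condition is convenient because it is local: an expert can check it on three concepts at a time.

For large $n$ one cannot ask for all comparisons, and nearly regular incomplete designs have been proposed instead [2]. HRE was extended to incomplete data in [13]. The existence conditions given there rest on diagonal dominance, and those in [18] assume a bound on an eigenvalue index. Neither is a triad condition. The difficulty is that inconsistency can accumulate along a long cycle of comparisons while every observed triad looks acceptable.

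This article shows that the triad guarantee survives, with the same asymptotic threshold, on explicit balanced designs with only $\exp(O(\sqrt{\ln n}))$ comparisons per concept. It also shows that this order in the exponent is optimal. Both statements concern a design chosen before the reference set, a fixed share of references, a fixed inconsistency bound and an unbounded ratio scale (Theorem 1).

Several ideas come from earlier work.

- The design is a variant of Golowich's complex of low-rank matrices [6], and he proved the local spectral expansion of that complex.
- Averaging over the triads through a concept goes back to Garland [5]. Comparing paths by tiling the space between them with triangles is the cone method of Gromov [7].
- The lower bound uses a detour around a ball, as in the proofs by Benjamini [1] and Malyshev [15] that expanders are not hyperbolic.

Complexes of comparable degree are also known to be coboundary expanders [8]. That property controls how many entries are wrong. A positive HRE solution needs control of how large the errors are, since one short cycle can destroy it. The new steps are an exponential moment bound valid at every concept (Lemma 3), its conversion into an asymptotically sharp spectral bound (Lemma 4), and the matching lower bound (Section 3.4).

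## 2 Preliminaries

### 2.1 Pairwise comparisons method

Let $C$ be a set of $n$ concepts. A *design* is a simple graph $G$ on $C$ without isolated vertices. We write $x\sim y$ when $x$ and $y$ are compared, and $d(x)$ for the degree of $x$. The least degree is $\delta$, and the greatest degree $\Delta$ is called the *load*.

**Definition 1.** A design is *balanced* if $\delta\ge3$ and $\Delta\le2\delta$.

A pairwise comparisons (PC) matrix $M$ on $G$ consists of numbers $m_{xy}>0$ for $x\sim y$, with $m_{yx}=1/m_{xy}$.

**Definition 2.** *Koczkodaj's index* $\mathscr K(M)$ is the maximum of $\min\{|1-p|,|1-1/p|\}$, where $p=m_{xy}m_{yz}m_{zx}$, over the triangles $xyz$ of $G$. It is $0$ if there are none.

Only observed triads enter this definition. Indices that inspect longer cycles are discussed in [14], and triad-based completions in [4].

Throughout, $\kappa\in(0,1)$ and $t=-\ln(1-\kappa)$. Put $a(x,y)=\ln m_{xy}$ and $a(x,x)=0$. Then $a$ is antisymmetric, and $\mathscr K(M)\le\kappa$ means that

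$$|\tau(x,y,z)|\le t,\qquad\text{where }\ \tau(x,y,z)=a(x,y)+a(y,z)+a(z,x),\tag{1}$$

whenever $x,y,z$ are pairwise equal or adjacent. An antisymmetric function satisfying (1) is called *admissible*. Its *rescaling* by $\phi:C\to\mathbb R$ is

$$a^\phi(x,y)=a(x,y)+\phi(y)-\phi(x).$$

Rescaling does not change $\tau$.

### 2.2 Heuristic Rating Estimation approach

The concepts are split into a reference set $C_K$, on which the values $\mu(x)>0$ are given, and a nonempty set $U$ of unknown concepts. The HRE equations [10, 13] are

$$\mu(x)=\frac1{d(x)}\sum_{y\sim x}m_{xy}\,\mu(y),\qquad x\in U.\tag{2}$$

Let $P(x,y)=1/d(x)$ and $W(x,y)=m_{xy}/d(x)$ for $x\sim y$, with all other entries zero. A set used as a subscript denotes a principal submatrix. Then (2) reads $A\mu=b$, where $A=I-W_U$ and $b\ge0$ collects the reference terms. Rescaling $a$ replaces $W_U$ by a similar matrix, so it preserves the spectral radius $\rho(W_U)$.

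**Definition 3.** A design is *$(\beta,\kappa)$-safe* if (2) has exactly one solution, and that solution is strictly positive, for every reference set with $|C_K|\ge\beta n$, all positive reference values, and every $M$ with $\mathscr K(M)\le\kappa$.

One may also require that $m_{xy}=\mu(x)/\mu(y)$ for compared reference concepts. The results hold under either convention. In all counterexamples below, the reference values and the comparisons between references equal $1$.

### 2.3 M-matrices and random walks

If $\rho(W_U)<1$, then $A$ is a nonsingular M-matrix [16] and $\mu=\sum_{i\ge0}W_U^ib$. If, in addition, $G$ is connected and $C_K\ne\emptyset$, every unknown concept has a path to a reference concept, so $\mu>0$. Conversely, any positive solution satisfies

$$\mu\ge W_U^{\,i}\mu\quad\text{on }U,\qquad i=1,2,\dots\tag{3}$$

For $S\subseteq C$, let $\operatorname{vol}S=\sum_{x\in S}d(x)$, and let $\partial S$ be the number of edges leaving $S$. We recall a standard form of Cheeger's inequality (cf. [3]).

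**Lemma 1.** If $\partial S'\ge h\operatorname{vol}S'$ for all $S'\subseteq S$, then $P_S$ has norm at most $\sqrt{1-h^2}$ with respect to $\|f\|^2=\sum_xd(x)f(x)^2$.

*Proof.* The matrix $P_S$ is self-adjoint and has nonnegative entries, so it suffices to bound $\langle f,Pf\rangle$ for unit vectors $f\ge0$ supported on $S$. Summing over the level sets of $f^2$ and applying Cauchy–Schwarz gives

$$h\le\sum_{\text{edges }xy}|f(x)^2-f(y)^2|\le\sqrt{1-\langle f,Pf\rangle^2}.\qquad\square$$

## 3 Inconsistency based guarantee for balanced designs

The critical share of reference concepts is

$$\beta^*(\kappa)=1-\frac{t}{\sinh t}.$$

**Theorem 1.** *Fix $\beta,\kappa\in(0,1)$. There are constants $c_1,c_2,n_0>0$, depending only on $\beta$ and $\kappa$, such that the following hold for every $n\ge n_0$.*

*(a) If $\beta>\beta^*(\kappa)$, there is an explicit balanced $(\beta,\kappa)$-safe design with $\Delta\le\exp(c_2\sqrt{\ln n})$.*

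*(b) Every $(\beta,\kappa)$-safe design with $\delta\ge3$, balanced or not, has $\Delta\ge\exp(c_1\sqrt{\ln n})$.*

*(c) If $\beta<\beta^*(\kappa)$, no balanced design is $(\beta,\kappa)$-safe.*

*Consequently, for $\beta>\beta^*(\kappa)$ the least number of comparisons in a balanced safe design is $n\exp(\Theta(\sqrt{\ln n}))$.*

The last sentence follows from (a) and (b), because a balanced design has between $n\Delta/4$ and $n\Delta/2$ edges. Part (a) is proved in Sections 3.1–3.3, part (b) in Section 3.4, and part (c) in Section 3.5.

### 3.1 The design

Fix a prime $q$, to be chosen in terms of $\beta$ and $\kappa$. Let $\ell$ be the largest integer with $\ell q^{\ell^2}\le n$, and let $\Gamma=\mathbb F_q^{\ell\times\ell}$. Choose a map $\pi:C\to\Gamma$ whose fibres all have $N$ or $N+1$ elements, where $N=\lfloor n/|\Gamma|\rfloor$. Thus $\ell\le N<(\ell+1)q^{2\ell+1}$. Compare two distinct concepts $x,y$ exactly when

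$$\operatorname{rank}(\pi x-\pi y)\le2.$$

Let $R\le q^{4\ell}$ be the number of matrices of rank at most $2$. All degrees lie between $NR-1$ and $(N+1)R-1$. The design is connected, and for large $n$ it is balanced with

$$\Delta\le(\ell+1)q^{6\ell+1}\le\exp\big(7\sqrt{\ln q\,\ln n}\big).\tag{4}$$

Let $u_1,v_1,u_2,v_2,\dots$ be independent uniform vectors in $\mathbb F_q^\ell$, and put $Z_i=u_iv_i^T$. Note that $-Z_i$ has the same law as $Z_i$. The operator $P_\Gamma f(w)=\mathbb Ef(w+Z_1)$ is diagonalised by the additive characters of $\Gamma$. The character indexed by a matrix $B$ has eigenvalue

$$\Pr(Bv_1=0)=q^{-\operatorname{rank}B}.$$

Hence $P_\Gamma$ has norm at most $1/q$ on functions of mean zero.

For $j\ge1$, let $X$ and $Y$ be the $\ell\times j$ matrices with columns $u_1,\dots,u_j$ and $v_1,\dots,v_j$. The group $GL_j=GL_j(\mathbb F_q)$ acts by

$$(X,Y)\mapsto(Xg,\,Yg^{-T}).$$

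This action preserves the law of $(X,Y)$ and the sum $XY^T=Z_1+\dots+Z_j$. The next lemma says that invariant quantities depend very little on the first step.

**Lemma 2.** If $F(X,Y)$ is real-valued and $GL_j$-invariant, then

$$\|\mathbb E[F\mid Z_1]-\mathbb EF\|_2\le q^{-(j-1)/2}\|F\|_2.$$

*Proof.* Join each line of $\mathbb F_q^j$ to each hyperplane not containing it. This bipartite graph is regular, so it has a perfect matching. We obtain $J=(q^j-1)/(q-1)\ge q^{j-1}$ pairs of vectors $(p_i,r_i)$ with $r_i^Tp_i=1$, such that no two $p_i$ and no two $r_i$ are proportional.

The matrices $Z^{(i)}=(Xp_i)(Yr_i)^T$ are therefore pairwise independent. Let $g_i$ have first column $p_i$ and remaining columns a basis of $\ker r_i^T$. The action of $g_i$ turns $Z_1$ into $Z^{(i)}$, so $(F,Z^{(i)})$ has the same law as $(F,Z_1)$. For $f(Z_1)=\mathbb E[F\mid Z_1]-\mathbb EF$ we get

$$\|f\|_2^2=\mathbb E[Ff(Z_1)]=\mathbb E\Big[F\cdot\frac1J\sum_if(Z^{(i)})\Big]\le\frac{\|F\|_2\|f\|_2}{\sqrt J}.\qquad\square$$

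We now define a random triad. Take $w\in\Gamma$ uniform and independent of the $Z_i$. Choose $x,y,z$ independently and uniformly in the fibres over $w+Z_1$, $w+Z_2$ and $w+Z_3$. The triple is exchangeable, and its members are pairwise equal or adjacent. Let $\nu$ be the law of $x$, and let $Q(x,\cdot)$ be the law of $y$ given $x$.

With $\lambda=q^{-1/2}$, every $f:C\to\mathbb R$ satisfies

$$\|Qf-\mathbb E_\nu f\|_{L^2(\nu)}\le\lambda\|f\|_{L^2(\nu)},\tag{5}$$

$$\mathbb E\Big[\big(\mathbb E[f(z)\mid x,y]-Qf(x)\big)^2\,\Big|\,x\Big]\le\lambda^2\,Q(f^2)(x)\quad\text{for every }x.\tag{6}$$

Inequality (5) holds because $Q$ averages over fibres and then applies $P_\Gamma^2$.

For (6), fix $x$, put $Z'=-Z_1$, and let $\bar f(Z')=\mathbb E[f(z)\mid x,Z']$. Then $\mathbb E[f(z)\mid x,y]=\mathbb E[\bar f(Z')\mid Z'+Z_2]$. By Lemma 2 with $j=2$, conditional expectation from mean-zero functions of $Z'+Z_2$ to functions of $Z'$ has norm at most $\lambda$. Its adjoint has the same norm, which gives (6).

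As $n\to\infty$ with $q$ fixed, we also have, uniformly in $x$ and $y$,

$$\nu(x)=\frac{1+o(1)}n,\qquad P(x,y)\le(1+o(1))\,Q(x,y).\tag{7}$$

The first relation holds because $N\to\infty$. For the second, a matrix of rank $2$ has exactly $|GL_2|<q^4$ representations $u_1v_1^T+u_2v_2^T$, while a matrix of smaller rank has at least $q^\ell$. So for $\ell\ge4$ and $x\sim y$ we have $Q(x,y)\ge p_2/(N+1)$, where $p_2=|GL_2|q^{-4\ell}$. Finally, $Rp_2\ge\Pr(\operatorname{rank}(Z_1+Z_2)=2)\to1$ and $P(x,y)\le1/(NR-1)$.

### 3.2 A rescaling with bounded exponential moments

**Lemma 3.** Let $q\ge\max\{16,2e^{80t}\}$. Every admissible function $a$ on this design has a rescaling such that

$$\sum_yQ(x,y)\,e^{2|a^\phi(x,y)|}\le\Lambda:=4e^{326t}\qquad\text{for every }x\in C.\tag{8}$$

*Proof.* Choose one representative in each fibre and identify the representatives with $\Gamma$. Steps 1–3 take place on $\Gamma$.

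*Step 1: the rescaling.* The function $f(w)=\mathbb Ea(w,w+Z_1)$ has mean zero by antisymmetry, so $\phi=\sum_{i\ge0}P_\Gamma^if$ converges. Fix $w\in\Gamma$ and put

$$w_i=w+Z_1+\dots+Z_i,\qquad S_j=\sum_{i=1}^ja(w_{i-1},w_i).$$

Since $\mathbb ES_k=\sum_{i<k}P_\Gamma^if(w)$, the Markov property gives

$$a^\phi(w,w_1)=\lim_{k\to\infty}\big(\mathbb E[S_k\mid Z_1]-\mathbb ES_k\big).\tag{9}$$

*Step 2: deforming the path.* For $g\in GL_j$, let $S_j(g)$ be the value of $S_j$ at $(Xg,Yg^{-T})$. It is the sum of $a$ along the image, under $B\mapsto w+XBY^T$, of the path

$$B_i=g\Pi_ig^{-1},\qquad0\le i\le j,$$

where $\Pi_i$ projects onto the first $i$ coordinates.

Call $\sigma\in GL_j$ *simple* if $\operatorname{rank}(\sigma-I)\le1$. For simple $\sigma$ we claim that

$$|S_j(\sigma g)-S_j(g)|\le4jt.\tag{10}$$

Consider the three paths $(B_i)$, $(\sigma B_i)$ and $(\sigma B_i\sigma^{-1})$. They start at $0$ and end at $I$, $\sigma$ and $I$ respectively. Two consecutive paths bound a ladder of $j$ quadrilaterals whose sides have rank at most $1$. The diagonals have rank at most $2$, so the image of each quadrilateral splits into two triads. Add (1) over these $4j$ triads. The middle path cancels, and so do the two final rungs, between $I$ and $\sigma$. This proves (10).

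Let $H\subseteq GL_j$ be the stabiliser of a line $\langle p\rangle$ and of a complementary hyperplane $L$. Every coset $gH$ contains a product $\sigma_2\sigma_1$ of two simple elements. Indeed, choose a linear functional $f_0$ with $f_0(p)=1$ and $f_0(gp)\ne0$. Then $\sigma_1=I+(gp-p)f_0$ is invertible and sends $p$ to $gp$. Write $\sigma_1L=\ker f_1$ and $gL=\ker f_2$, with $f_1(gp)=f_2(gp)=1$. Then $\sigma_2=I+gp\,(f_1-f_2)$ is invertible, fixes $gp$, and sends $\sigma_1L$ to $gL$.

Let $F_j$ be the average of $S_j(g)$ over $g\in GL_j$. It is invariant, and $\mathbb EF_j=\mathbb ES_j$. Applying (10) twice in every coset gives

$$\Big|F_j-\frac1{|H|}\sum_{g\in H}S_j(g)\Big|\le8jt.\tag{11}$$

*Step 3: the tail bound.* We use (11) for two choices of $H$. The subgroup $GL_1\times GL_{j-1}$ leaves $Z_1$ unchanged, so

$$\big|\mathbb E[S_j-F_j\mid Z_1]\big|\le8jt.\tag{12}$$

The subgroup $GL_i\times GL_1\subseteq GL_{i+1}$ shows that

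$$\xi_i:=F_i+a(w_i,w_{i+1})-F_{i+1}$$

satisfies $|\xi_i|\le8(i+1)t$. Moreover $\mathbb E\xi_i=0$, and the average of $\xi_i$ over $(u_{i+1},v_{i+1})$ is $GL_i$-invariant. Lemma 2 yields

$$\|\mathbb E[\xi_i\mid Z_1]\|_2\le8(i+1)t\,q^{-(i-1)/2}.\tag{13}$$

For $k>j$ we have $S_k=(S_j-F_j)+\sum_{i=j}^{k-1}\xi_i+F_k$. Since $|F_k|\le k\max|a|$, Lemma 2 shows that $\mathbb E[F_k\mid Z_1]-\mathbb EF_k\to0$. Hence (9) gives, for every $j\ge1$,

$$a^\phi(w,w_1)=\mathbb E[S_j-F_j\mid Z_1]+\sum_{i\ge j}\mathbb E[\xi_i\mid Z_1].$$

By (13) and $q\ge16$, the series has $L^2$ norm at most $32jt\,q^{-(j-1)/2}$. By (12) and Chebyshev's inequality,

$$\Pr\big(|a^\phi(w,w_1)|>40jt\big)\le q^{-(j-1)}.$$

Therefore, for every $w$,

$$\mathbb Ee^{2|a^\phi(w,w_1)|}\le e^{160t}+\sum_{j\ge2}e^{80(j+1)t}q^{-(j-1)}\le2e^{160t}.\tag{14}$$

*Step 4: all comparisons.* By (1), $|a^\phi(w,w_2)|\le|a^\phi(w,w_1)|+|a^\phi(w_1,w_2)|+t$. Using (14) twice gives $\mathbb Ee^{2|a^\phi(w,w_2)|}\le4e^{322t}$.

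Extend $\phi$ to $C$ so that $a^\phi(x,\bar x)=0$, where $\bar x$ is the representative of the fibre of $x$. The triads $x\bar xy$ and $\bar xy\bar y$ give $|a^\phi(x,y)-a^\phi(\bar x,\bar y)|\le2t$, and (8) follows. $\square$

### 3.3 From triads to the spectral radius

The constant $\Lambda$ is large, but it depends on neither $n$ nor $q$. This is enough to recover the sharp constant.

**Lemma 4.** On any design, let $(x,y,z)$ be an exchangeable random triple of pairwise equal or adjacent concepts. Suppose that $\nu$ has full support and that (5) and (6) hold with some $\lambda\in(0,1]$. Let $a$ be admissible, with $\sum_yQ(x,y)e^{2|a(x,y)|}\le\Lambda$ for every $x$. If $\alpha=\nu(U)\ge\alpha_0>0$, then

$$\rho\Big(\big(Q(x,y)e^{a(x,y)}\big)_{x,y\in U}\Big)\le\alpha\,\frac{\sinh t}t+O(\lambda^{1/8}).$$

Here and in the proof, implied constants depend only on $t$, $\Lambda$ and $\alpha_0$.

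*Proof. Step 1: a rescaling adapted to $U$.* Let $\chi=\mathbf 1_U$, and put

$$\psi(x)=\alpha^{-1}\mathbb E[a(x,y)\chi(y)\mid x],\qquad\hat a=a^\psi.$$

Then $\psi=O(1)$, so $\mathbb E[e^{2|\hat a(x,y)|}\mid x]=O(1)$ for every $x$. Antisymmetry gives $\mathbb E_\nu[\psi\chi]=0$. By (5), the function

$$\mathbb E[\hat a(x,y)\chi(y)\mid x]=Q(\psi\chi)(x)+\psi(x)\big(\alpha-Q\chi(x)\big)$$

has $L^2$ norm $O(\lambda)$. Now apply (6) for each $x$, with $f=\hat a(x,\cdot)\chi$ and with $f=\chi$. Together with (5) and exchangeability, this shows that each of

$$\mathbb E[\hat a(x,z)\chi(z)\mid x,y],\qquad\mathbb E[\hat a(y,z)\chi(z)\mid x,y],\qquad\mathbb E[\chi(z)\mid x,y]-\alpha$$

has $L^2$ norm $O(\lambda)$.

Multiply the identity $\tau=\hat a(x,y)+\hat a(y,z)-\hat a(x,z)$ by $\chi(z)$ and condition on $(x,y)$. By Cauchy–Schwarz,

$$\alpha\,\hat a(x,y)=\mathbb E[\tau\chi(z)\mid x,y]+\varepsilon(x,y),\qquad\mathbb E|\varepsilon|=O(\lambda).\tag{15}$$

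Call $x$ *good* if $\mathbb E[\,|\varepsilon|\mid x]\le\sqrt\lambda$ and $|Q\chi(x)-\alpha|\le\sqrt\lambda$. By Markov's inequality, the remaining *bad* concepts have $\nu$-measure $O(\sqrt\lambda)$.

*Step 2: good rows and columns.* Fix a good $x$ and a set $S\subseteq U$, and write $Q(x,S)=\alpha p$. Since $\tau$ changes sign when $y$ and $z$ are exchanged, the event $\{y,z\in S\}$ contributes nothing to $\mathbb E[\tau\mathbf 1_S(y)\chi(z)\mid x]$. By (6),

$$\Pr(y\in S,\ z\in U\setminus S\mid x)\le\alpha^2p(1-p)+2\sqrt\lambda.$$

Hence (1) and (15) give

$$\big|\mathbb E[\hat a(x,y)\mathbf 1_S(y)\mid x]\big|\le\alpha t\,p(1-p)+O(\sqrt\lambda).$$

Let $\zeta$ be uniform on $[-t,t]$. For $s\ge-t$,

$$\max_{p\ge0}\big(tp(1-p)-sp\big)=\frac{(t-s)_+^2}{4t}=\mathbb E(\zeta-s)_+.$$

Taking $S=\{y\in U:\pm\hat a(x,y)>s\}$, we obtain, for either sign and uniformly in $s\ge-t$,

$$\mathbb E\big[(\pm\hat a(x,y)-s)_+\chi(y)\mid x\big]\le\alpha\,\mathbb E(\zeta-s)_++O(\sqrt\lambda).\tag{16}$$

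The left side is also $O(e^{-2s})$, by the exponential moment bound.

For every real $r$,

$$e^r\le e^{-t}+e^{-t}(r+t)_++\int_{-t}^\infty(r-s)_+e^s\,ds,$$

with equality when $r\ge-t$. Substitute $r=\pm\hat a(x,y)$. Use (16) where $e^s\le\lambda^{-1/4}$, and the bound $O(e^{-2s})$ elsewhere. Since $\mathbb Ee^\zeta=\sinh t/t$, every good $x$ satisfies

$$\mathbb E\big[e^{\pm\hat a(x,y)}\chi(y)\mid x\big]\le\alpha\frac{\sinh t}t+O(\lambda^{1/4}).\tag{17}$$

*Step 3: the operator norm.* Rescaling preserves the spectral radius. It therefore suffices to bound $\mathbb E[f(x)e^{\hat a(x,y)}g(y)]$ for nonnegative unit vectors $f,g\in L^2(\nu)$ supported on $U$.

By Cauchy–Schwarz, the pairs with both concepts good contribute at most

$$\Big(\mathbb E\big[\mathbf 1_{\rm good}(x)f(x)^2e^{\hat a(x,y)}\chi(y)\big]\;\mathbb E\big[\mathbf 1_{\rm good}(y)g(y)^2e^{-\hat a(y,x)}\chi(x)\big]\Big)^{1/2}.$$

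This is bounded by the right side of (17).

For the other pairs, use $e^{\hat a}\le\lambda^{-1/8}+\lambda^{1/8}e^{2|\hat a|}$. By (5),

$$\mathbb E[\mathbf 1_{\rm bad}(x)f(x)g(y)]\le\nu({\rm bad})^{1/2}+\lambda=O(\lambda^{1/4}),$$

and the same holds with $y$ bad. Cauchy–Schwarz gives $\mathbb E[f(x)e^{2|\hat a(x,y)|}g(y)]=O(1)$. So these pairs contribute $O(\lambda^{1/8})$. $\square$

*Proof of Theorem 1(a).* The assumption means that $(1-\beta)\sinh t/t<1$. Enlarging $U$ cannot decrease $\rho(W_U)$, so assume $|U|=\lfloor(1-\beta)n\rfloor$. By (7), $\nu(U)=1-\beta+o(1)$.

Rescale $a$ by Lemma 3, apply Lemma 4 with $\lambda=q^{-1/2}$ and $\alpha_0=(1-\beta)/2$, and use (7) again. Uniformly in $U$ and $M$,

$$\rho(W_U)\le(1+o(1))\Big((1-\beta)\frac{\sinh t}t+O(q^{-1/16})\Big).$$

The implied constant in the last term depends only on $\beta$ and $\kappa$. Choose $q$ large enough for Lemma 3 and for the bracket to be less than $1$. Then $\rho(W_U)<1$ for large $n$, and the design is safe by Section 2.3. Its load is bounded by (4). $\square$

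### 3.4 The load cannot be smaller

*Proof of Theorem 1(b).* Let $G$ be safe with $\delta\ge3$. Put $\alpha=1-\beta$ and $h=\min\{1/12,\,t^2/72\}$.

*Step 1: safety forces expansion.* We claim that

$$\partial S\ge h\operatorname{vol}S\qquad\text{whenever }|S|\le\alpha n.\tag{18}$$

Suppose that $S$ violates this. Then $S$ spans more than $\frac{11}{24}\operatorname{vol}S$ edges. Remove cycles one at a time until a forest remains. The forest has fewer than $|S|\le\frac13\operatorname{vol}S$ edges, so the removed edge-disjoint cycles have at least $\frac18\operatorname{vol}S$ edges in total.

Orient each cycle. Put $a=t/3$ along the orientation, $a=-t/3$ against it, and $a=0$ elsewhere. This function is admissible. Take $U=S$, and let $\mu$ be the positive solution.

Within $S$, each row sum of $(m_{xy})$ equals the corresponding column sum. By (3), summing over ordered adjacent pairs in $S$,

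$$\operatorname{vol}S\ge\sum m_{xy}\frac{\mu(y)}{\mu(x)}\ge\sum m_{xy}\big(1+\ln\mu(y)-\ln\mu(x)\big)=\sum m_{xy}.$$

However,

$$\sum m_{xy}>(1-h)\operatorname{vol}S+\tfrac14\big(\cosh(t/3)-1\big)\operatorname{vol}S\ge\operatorname{vol}S.$$

This contradiction proves (18).

*Step 2: the random walk spreads out.* For $T=\lceil2h^{-2}\ln n\rceil$ we claim that

$$P^T(x,z)\le\frac{3\Delta}{\alpha n}\qquad\text{for all }x,z,\tag{19}$$

where $P^T$ is the $T$-th power. Fix $x$ and put $f_i(z)=P^i(x,z)/d(z)$. By reversibility, $f_{i+1}=Pf_i$.

The function $g_i=(f_i-2/(\alpha n))_+$ is supported on at most $\alpha n/2$ concepts, and $g_{i+1}\le Pg_i$. Lemma 1, applied to the union of the two supports, gives $\|g_{i+1}\|\le e^{-h^2/2}\|g_i\|$. Since $\|g_0\|\le1$, we get $g_T\le1/n$ pointwise, and (19) follows.

*Step 3: a detour around a ball.* Choose $c_3=c_3(\beta,\kappa)>0$ such that $(\alpha/3)^{2T}/(8n^2)\ge n^{-c_3}$ for large $n$. Put

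$$k=\Big\lceil\sqrt{(c_3+1)\ln n/t}\,\Big\rceil.$$

It suffices to derive a contradiction from

$$\Delta\le\min\{n^{1/(10k)},\,(1+h)^{k/2}\},\tag{20}$$

because both terms on the right are $\exp(\Theta(\sqrt{\ln n}))$.

Under (20), a ball of radius at most $5k$ has at most $2\Delta^{5k}\le2\sqrt n$ elements. Let $V(r)$ be the largest volume of a ball of radius $r$. Edges leaving a ball contribute to the volume of the next layer, so (18) gives

$$V(5k)\ge(1+h)^kV(4k).$$

Choose a ball $B$ of radius $5k$ and volume $V(5k)$. Let $o$ be its centre, and let $B'$ be the ball of radius $4k$ about $o$.

Run two independent random walks for $T$ steps, each started in $B$ with probability proportional to degree. At any time, a walk is at $x$ with probability at most $d(x)/V(5k)$. It therefore lies in any given ball of radius $4k$ with probability at most $(1+h)^{-k}$. For large $n$, this has two consequences.

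- Each walk avoids $B'$ with probability at least $1-(T+1)(1+h)^{-k}\ge1/2$. By Cauchy–Schwarz, both walks avoid $B'$ and end at the same concept with probability at least $1/(4n)$.
- By (19) and (20), the walks start within distance $4k$ of each other and end at the same concept with probability at most $(1+h)^{-k}\cdot3\Delta/(\alpha n)\le1/(8n)$.

Write $D=C\setminus B'$. It follows that there are $u,v\in B\setminus B'$ with $\operatorname{dist}(u,v)>4k$ and

$$\sum_z(P_D)^T(u,z)\,(P_D)^T(v,z)\ge\frac1{8n}.$$

Reversing the second walk loses a factor of at most $\Delta\le n$, so $(P_D)^{2T}(u,v)\ge1/(8n^2)$.

Let $U$ consist of $B$ and a uniformly random subset of $C\setminus B$ of size $\lfloor\alpha n/2\rfloor$. For large $n$ we have $|U|\le\alpha n$. Any given walk of length $2T$ from $u$ to $v$ lies in $U$ with probability at least $(\alpha/3)^{2T}$. Hence we can fix $U$ with

$$(P_{U\setminus B'})^{2T}(u,v)\ge n^{-c_3}.\tag{21}$$

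*Step 4: inconsistency hidden in the ball.* Put $f(x)=(4k-\operatorname{dist}(o,x))_+$ and $g(x)=\operatorname{dist}(u,x)$, and define

$$a(x,y)=t\,\big(g(x)+g(y)\big)\big(f(y)-f(x)\big).$$

For a triad, $|\tau|$ is $2t$ times the area of the planar triangle formed by the three values of $(f,g)$. Both functions change by at most $1$ along an edge. The triangle therefore lies in a unit square and has area at most $1/2$. So $a$ is admissible. It vanishes on pairs outside $B'$.

Take shortest paths $o=u_0,u_1,\dots,u$ and $o=v_0,v_1,\dots,v$. They lie in $B$, and their lengths belong to $(4k,5k]$. For $0\le s\le4k$,

$$g(u_s)=\operatorname{dist}(o,u)-s\le5k-s,\qquad g(v_s)\ge\max\{\operatorname{dist}(o,u)-s,\ s-k\},$$

where the last bound uses $\operatorname{dist}(u,v)>4k$. Thus $\gamma_s:=g(v_s)-g(u_s)\ge2(s-3k)_+$. The sum of $a$ along the path from $v$ through $o$ to $u$ is

$$t\sum_{s=0}^{4k-1}(\gamma_s+\gamma_{s+1})\ge2tk^2.$$

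Let $\mu$ be the positive solution for this $U$ and $a$. The path has at most $10k$ edges, so (3) and (20) give

$$\mu(v)\ge\Delta^{-10k}e^{2tk^2}\mu(u)\ge n^{2c_3+1}\mu(u).$$

Since $W=P$ outside $B'$, (3) and (21) give $\mu(u)\ge n^{-c_3}\mu(v)$. These two inequalities contradict each other. $\square$

### 3.5 The threshold cannot be lower

*Proof of Theorem 1(c).* Suppose that $G$ is balanced and safe. By part (b), $\delta\ge\frac12\exp(c_1\sqrt{\ln n})$, so $\delta/\ln n\to\infty$.

Choose $\alpha'<1-\beta$ with $\alpha'\sinh t/t>1$. Put each concept into $U$ independently with probability $\alpha'$. Give each $x\in U$ an independent uniform label $\theta_x\in(0,1)$, and give every reference concept the label $0$. The function

$$a(x,y)=t\operatorname{sgn}(\theta_y-\theta_x)$$

is admissible.

Let $\omega(x)=e^{-2t\theta_x}$. For adjacent $x,y\in U$, almost surely

$$e^{a(x,y)}\,\frac{\omega(y)}{\omega(x)}=e^{t(1-2s)},$$

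where $s$ is the fractional part of $\theta_y-\theta_x$. Condition on $x\in U$ and on $\theta_x$. Then $(W_U\omega)(x)/\omega(x)$ is an average of $d(x)$ independent variables in $[0,e^t]$, each with mean $\alpha'\sinh t/t>1$.

By Hoeffding's inequality and a union bound, with probability tending to $1$ we have $0<|U|\le(1-\beta)n$ and $W_U\omega>\omega$ throughout $U$. Let $\mu$ be the positive solution for such a choice. At a concept $x\in U$ minimising $\mu/\omega$ we get $(W_U\mu)(x)>\mu(x)$, contrary to (3). $\square$

### 3.6 Values of the threshold and scope of the theorem

Table 1 compares $\beta^*$ with the earlier triad conditions, which need all $n(n-1)/2$ comparisons. As $n\to\infty$, the condition of [12] becomes $\beta>1-(1-\kappa)^2$. The eigenvalue bound of [11] improves this to $\beta>\kappa$.

| $\kappa$ | 0.1 | 0.2 | 1/3 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
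| From [12] | 0.19 | 0.36 | 0.556 | 0.75 | 0.938 | 0.99 |
| From [11] | 0.1 | 0.2 | 0.333 | 0.5 | 0.75 | 0.9 |
| $\beta^*(\kappa)$ | 0.0018 | 0.0083 | 0.027 | 0.076 | 0.261 | 0.535 |

*Table 1. Shares of reference concepts (rounded) above which a positive solution is guaranteed for large $n$.*

**Remark 1.** The complete design has the same asymptotic threshold. It is balanced, so part (c) applies to it. For $\beta>\beta^*$, rescale so that $a(o,\cdot)=0$ for one concept $o$, which gives $|a|\le t$. Lemma 4 then applies with $x,y,z$ independent and uniform, and with arbitrarily small $\lambda$. Since $P\le\frac n{n-1}Q$, the complete design is safe for large $n$.

**Remark 2.** Part (b) needs some redundancy assumption such as $\delta\ge3$. On a tree every $a$ is a rescaling of zero, so every tree is safe, although no judgment is ever checked against another. Part (b) also uses the requirement that the design serve every sufficiently large reference set. If that set is known in advance, one can compare the unknown concepts with references only.

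**Remark 3.** As in [12], judgments may be arbitrary positive numbers. Part (a) therefore also holds on any fixed scale, such as Saaty's. The proof of part (b) uses entries that grow with $n$, and no lower bound is claimed for a fixed scale.

## 4 Summary

A triad condition inspects three concepts at a time, whereas the existence of an HRE solution depends on the whole matrix. This article determines when the first implies the second for balanced designs chosen independently of the reference set, with $\beta$ and $\kappa$ fixed, $n$ large and the ratio scale unbounded. Below the share $\beta^*(\kappa)$ of reference concepts, no number of comparisons is enough. Above it, $n\exp(\Theta(\sqrt{\ln n}))$ comparisons are necessary and sufficient.

The result is asymptotic, and the constants in the construction are far too large for the sizes met in ordinary decision problems. The best constant in the exponent and the boundary case $\beta=\beta^*(\kappa)$ are not determined here.
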